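# Active particles in arbitrary traps: exact minimum work when one direction is passive, and the value of measuring self-propulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the infimum of the average work needed to move an overdamped active particle by a given mean distance in a given time. The controller may apply any smooth potential in a periodic box, however steep and fast. The self-propulsion may be any square-integrable process independent of the thermal noise and the initial position. Suppose that one spatial direction carries no self-propulsion and that the transport is perpendicular to it. For zero-mean propulsion, the open-loop infimum is then the passive cost minus $k_BT$ times the relative entropy of the free trajectory with respect to Brownian motion. Measuring the self-propulsion lowers it by exactly $k_BT$ times the mutual information between the record and the free trajectory. For stationary propulsion, time-periodic potentials that use no measurement approach the known optimal power of continuous position feedback. The passive direction cannot be dropped in general. If every coordinate is propelled by an independent active Ornstein–Uhlenbeck process, or by an independent run-and-tumble process, open-loop work and power stay strictly away from these bounds in every dimension.

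## I. INTRODUCTION

A passive particle in a single heat bath yields no work to a cyclic controller that does not observe it. An active particle can, as active ratchets show. Two basic questions follow. How much work is available without observation, and how much does observation add?

Schüttler, Garcia-Millan, Cates and Loos [1,2] answered both questions for a harmonic trap of stiffness $k$ shifted by $\lambda_f$ in time $t_f$. The open-loop minimum is $\lambda_f^2/(t_f+2/k)$, as for a passive particle [3], and activity helps only once the self-propulsion has been measured. They left more complex machines open. Stutzer and Loos [4] have since solved the same problem with an initial position measurement.

Beyond harmonic traps, the closest result is due to Cocconi, Knight and Roberts [5]. A controller that tracks the position continuously and applies a uniform force can extract one quarter of the mean square of the inferred self-propulsion per unit time. They proposed this power, which excludes the cost of running the controller, as a benchmark for active engines. That cost has been estimated for particular designs [6,7]. Engines without measurement have been optimized within restricted families of obstacles and ratchets [8,9], or for slow driving [10,11]. For passive particles, optimization over all potentials reduces to optimal transport [12]. To our knowledge, no exact counterpart was known for hidden self-propulsion.

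In this work we optimize over all potentials in a periodic box. Our main result is that, if one direction is passive, the infimum of the work for zero-mean propulsion and a mean displacement $\Lambda$ in the other directions is

$$
\frac{|\Lambda|^2}{t_f}-D\,\mathcal K-D\,I(M;Y). \tag{1}
$$

Here $D$ is the bath temperature, $Y$ is the free trajectory, $\mathcal K$ is its relative entropy with respect to Brownian motion, and $M$ is any record of measurements of the self-propulsion. The second term requires no measurement. For stationary propulsion, its rate equals the feedback power of Ref. [5].

That Eq. (1) is a lower bound follows quickly from Crooks' relation [13], in the manner of Ref. [14]. The main difficulty is to approach it with a potential acting on one overdamped particle. We store a trap center and a tape in the fine digits of the particle's passive coordinate. The trap copies $Y$ onto the tape at no cost, and the tape is finally converted into work. Tapes as work sources [15], quasistatic extraction of relative entropy [16], and the beam-splitter rule used for copying [17] are known ideas.

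Section II defines the model, and Sec. III proves Eq. (1). Section IV treats periodic engines. Section V proves a strict gap for two standard models when no direction is passive, adapting a compactness argument of Allard [18,19]. The appendices construct the required potentials.

## II. MODEL

### A. Equations of motion and steady state

The particle moves in a $d$-dimensional periodic box $\mathbb T^d$ of side $L$ according to

$$
dX_t=[-\nabla V(X_t,t)+v_t]\,dt+\sqrt{2D}\,dB_t . \tag{2}
$$

Friction and $k_B$ are set to one, $D>0$, and $B$ is a standard Brownian motion. The initial position is uniform, which is the steady state without a potential. The self-propulsion $v$ is any measurable process with $\langle\int_0^{t_f}|v|^2dt\rangle<\infty$. We take $v$, $B$ and $X_0$ to be independent. Coordinate $i$ is *passive* if $v_i\equiv0$.

Our examples are the two stationary one-dimensional models of Ref. [1], both with covariance $\omega^2e^{-|t-s|/\tau}$. For the active Ornstein–Uhlenbeck particle (AOUP), $v$ is Gaussian. For the run-and-tumble particle (RTP), it flips between $\pm\omega$ at rate $1/(2\tau)$.

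### B. Central question: the least average work

A *protocol* is a potential that vanishes outside $[0,t_f]$ and is smooth on $\mathbb T^d\times[t_{i-1},t_i]$ for each interval of a finite partition. Its work is

$$
W=\int_0^{t_f}\partial_tV(X_t,t)\,dt ,
$$

including all jumps of $V$ in time. Its mean displacement is $\Lambda=\langle X_{t_f}-X_0\rangle$, measured along the unwrapped path. Unlike Ref. [1], we switch the potential off at both ends and prescribe the displacement of the particle rather than that of a trap.

A *record* is a random variable $M$ such that $(v,M)$ is independent of $(X_0,B)$. It may collect any number of noisy readings of $v$. It is available by a fixed time $t_M<t_f$, after which the protocol may depend on it. We assume that the averages defining $\langle W\rangle$ and $\Lambda$ exist. Open-loop control corresponds to constant $M$.

### C. Free trajectory and inferred self-propulsion

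Define

$$
Y_t=\int_0^tv_s\,ds+\sqrt{2D}\,B_t,\qquad m_t=\langle v_t\mid Y_s,\ s\le t\rangle .
$$

Let $\mathcal B$ be the law of $\sqrt{2D}B$ on $[0,t_f]$, and write $\mathrm{KL}$ for relative entropy. Girsanov's and Duncan's theorems [20,21] give

$$
\mathcal K:=\mathrm{KL}(\operatorname{Law}Y\,\|\,\mathcal B)=\frac1{4D}\int_0^{t_f}\langle|m_t|^2\rangle\,dt . \tag{3}
$$

The mutual information $I(M;Y)$ satisfies

$$
\mathcal K+I(M;Y)=\big\langle \mathrm{KL}(\operatorname{Law}(Y|M)\,\|\,\mathcal B)\big\rangle<\infty. \tag{4}
$$

We repeatedly use the variational formula

$$
\mathrm{KL}(P\|Q)=\sup_\Psi\{E_P\Psi-\ln E_Qe^{\Psi}\}. \tag{5}
$$

For laws of continuous paths starting at zero, it suffices to take bounded continuous functions of the path at finitely many times in $(0,t_f)$.

## III. OPTIMAL OPEN- AND CLOSED-LOOP CONTROL

### A. Minimum work

A superscript $\parallel$ denotes a quantity computed from the first $d-1$ components of $v$ and $Y$.

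**Theorem 1.**

(a) *Every protocol satisfies*

$$
\langle W\rangle\ \ge\ \frac{|\Lambda-\frac12\langle Y_{t_f}\rangle|^2}{t_f}-D\,[\mathcal K+I(M;Y)], \tag{6}
$$

*even if it may depend on $M$ from time zero.*

(b) *If $d\ge2$, then $\inf\langle W\rangle\le-D\,[\mathcal K^\parallel+I(M;Y^\parallel)]$.*

(c) *Let $d\ge2$ and let the last coordinate be passive. For every $\Lambda_*$ with last component zero, there are protocols for which $\Lambda\to\Lambda_*$ and $\langle W\rangle$ tends to the right side of Eq. (6) at $\Lambda_*$.*

### B. Lower bound

Consider an open-loop protocol. Let $P$ be the law of the path $X$, and $P_0$ its law when $v=0$. The path and the pair $(X_0,Y)$ determine each other, by the same map under both laws. Hence $\mathrm{KL}(P\|P_0)=\mathcal K$.

Let $Q$ be the law of the time-reversed path of a passive particle that starts uniformly and is driven by the reversed protocol. Crooks' relation [13] states that $dQ/dP_0=e^{-W/D}$. Since $W$ is bounded,

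$$
\langle W\rangle+D\mathcal K=D\,\mathrm{KL}(P\|Q).
$$

Put $O=X_{t_f}-X_0-\int_0^{t_f}\nabla V\,dt$. Under $Q$, $-O$ is the total noise of the reversed dynamics, so it is centered Gaussian with variance $2Dt_f$ per component. Under $P$, Eq. (2) gives $\langle O\rangle=2\Lambda-\langle Y_{t_f}\rangle$. Equation (5), with $\Psi$ linear in $O$, yields

$$
\mathrm{KL}(P\|Q)\ge\frac{|\langle O\rangle|^2}{4Dt_f}.
$$

This is Eq. (6) for constant $M$. In general, condition on $M$, which changes only the law of $v$. Averaging with Eq. (4) and Jensen's inequality proves (a).

### C. A coordinate as a memory

Write $X=(x,y)$ with $x\in\mathbb T^n$ and $n=d-1$. For $L/\epsilon$ an integer, let $z=y/\epsilon \bmod 1$. Initially $(x,z)$ is uniform. We will use $z$ as a memory, acted on by three idealized moves. In their definitions, $U(x,z)$ is bounded, measurable in $z$, and smooth in $x$ with each $x$-derivative bounded.

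- **Run$(U)$.** During a time interval, $z$ is fixed and $dx=-\nabla_xU(x,z)\,dt+dY^\parallel$.
- **Relax$(U)$.** Instantaneously and at fixed $x$, $z$ is redrawn with density proportional to $e^{-U(x,z)/D}$.
- **Permute$(\Pi)$.** Instantaneously, $z$ is replaced by $\Pi_x(z)$. Each $\Pi_x$ is a Lebesgue-measure-preserving bijection modulo null sets, depending measurably on $x$.

The first two moves cost the work $U(\text{before})-U(\text{after})$, which accounts for switching $U$ on and off. The third costs nothing.

A *program* is a finite sequence of moves whose runs fill $[0,t']$, where $t_M<t'<t_f$. The moves performed at time $t'$ may depend on $M$, provided $M$ takes finitely many values.

**Proposition 2.** *For $d\ge2$, the infimum of $\langle W\rangle$ over protocols is at most the mean work of any program.*

The proof is in Appendix B. It holds whether or not $y$ is passive.

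### D. Optimal protocol

We now prove (b). Mutual information is the supremum of its values over finite quantizations, so we may assume that $M$ takes finitely many values. For each value choose a bounded continuous function $\Psi_M$ of a path at finitely many times in $(0,t_f)$. Choose $t'<t_f$ later than all these times and $t_M$.

By interlacing binary digits, the unit circle is isomorphic as a probability space to $(\mathbb T^n)^{N+1}$. We therefore write

$$
z=(\lambda,\zeta_1,\dots,\zeta_N),
$$

a trap center and $N$ tape cells. Put $\xi=x-\lambda$, and represent $\xi$ and $\zeta_j$ in $(-L/2,L/2]^n$. Choose a smooth periodic $U_0$ that equals $|\xi|^2/2$ for $|\xi|\le r:=L/4$ and is at least $r^2/2$ elsewhere. Set

$$
H=kU_0(\xi)+k\sum_{j=1}^NU_0(\zeta_j),
$$

$$
\delta=\frac{t'}N,\qquad k=\frac{\sqrt N}{t'},\qquad a=e^{-k\delta},\qquad \gamma=\sqrt{1-a^2}.
$$

The tape encodes the path $\hat Y_t=\gamma\sum_{j\le t/\delta}\zeta_j$. Write $\mathcal F[U]=-D\ln\int e^{-U/D}dz$, which is independent of $x$ for all potentials used below. The program has three phases.

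*Preparation.* Apply Relax$(iH/l)$ for $i=1,\dots,l$. The memory ends in the Gibbs state of $H$, whose average we denote by $E_H$. Summation by parts turns the mean work into a Riemann sum, which tends to $\mathcal F[H]-E_HH$ as $l\to\infty$.

*Recording.* For $j=1,\dots,N$, apply Run$(H)$ for time $\delta$. After the $j$th run, change $\lambda$ and $\zeta_j$ at fixed $x$ by

$$
(\xi,\zeta_j)\longmapsto(a\xi+\gamma\zeta_j,\ \gamma\xi-a\zeta_j) \tag{7}
$$

if $|\xi|^2+|\zeta_j|^2<r^2$, and do nothing otherwise. The map (7) is an orthogonal involution. It is thus a Permute move that conserves $H$. The works of the runs telescope to $E_HH-\langle H\rangle_{\rm end}$.

*Extraction.* Put $U=H-D\Psi_M(\hat Y)$ and apply Relax$(iU/l)$ for $i=l,\dots,1$. The mean work tends to $\langle U\rangle_{\rm end}-\langle\mathcal F[U]\rangle$. Here, as above, "end" refers to the end of recording.

Adding the three contributions and using Proposition 2 gives

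$$
\inf\langle W\rangle\le-D\Big\langle\Psi_M(\hat Y_{\rm end})-\ln E_He^{\Psi_M(\hat Y)}\Big\rangle, \tag{8}
$$

where $E_H$ is taken at fixed $M$.

It remains to identify the tape as $N\to\infty$. Consider first the linear version on $\mathbb R^n$. There $U_0$ is exactly quadratic, Eq. (7) is always applied, and the initial $\xi,\zeta_j$ are independent Gaussians of variance $D/k$ per component.

Split $\xi=\xi^0+\xi^v$, where $\xi^0$ is the solution for $v=0$. Runs and the map (7) preserve the initial Gaussian law when $v=0$. The Gaussian maximal inequality on each run, together with a union bound, shows that $\sup_t|\xi^0_t|$ exceeds any fixed positive number with probability $O(Ne^{-ck})\to0$, for some $c>0$. The same holds for the largest initial $|\zeta_j|$. Moreover,

$$
|\xi^v_t|\le\int_0^te^{-k(t-s)}|v_s|\,ds\le\frac{\|v\|_{L^2}}{\sqrt{2k}}.
$$

Thus $\sup_t|\xi_t|\to0$ in probability. The initial Gibbs law differs from the Gaussian law by $O(Ne^{-ck})$ in total variation. The linear and periodic versions can therefore be coupled to agree with probability tending to one.

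In the linear version, let $\xi_j$ and $\zeta_j'$ be the values just after the $j$th use of Eq. (7). Since that map is an involution, $a\xi_j+\gamma\zeta_j'$ is the value of $\xi$ just before it. Hence

$$
a\xi_j+\gamma\zeta'_j=a\xi_{j-1}+\int_{(j-1)\delta}^{j\delta}e^{-k(j\delta-s)}dY^\parallel_s .
$$

Summing over $j\le J$ gives

$$
\gamma\sum_{j\le J}\zeta'_j=a(\xi_0-\xi_J)+\sum_{j\le J}\int_{(j-1)\delta}^{j\delta}e^{-k(j\delta-s)}dY^\parallel_s . \tag{9}
$$

The exponential weights lie in $[a,1]$, and $a\to1$. Therefore $\hat Y_{{\rm end},t}\to Y_t^\parallel$ in probability for each $t\le t'$.

Under the Gibbs law, in contrast, the finite-dimensional laws of $\hat Y$ tend to those of $\mathcal B^\parallel$, because $\gamma^2D/(k\delta)\to2D$. Equation (8) becomes

$$
\inf\langle W\rangle\le-D\big\langle\Psi_M(Y^\parallel)-\ln E_{\mathcal B^\parallel}e^{\Psi_M}\big\rangle .
$$

Optimizing each $\Psi_M$ with Eq. (5), and using Eq. (4), proves (b).

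### E. Prescribed displacement

To prove (c), put $c=(2\Lambda_*-\langle Y_{t_f}\rangle)/t_f$ and $v'=v-c$. The last coordinate is still passive, so (b) supplies protocols $V'$ for $v'$ with

$$
\langle W'\rangle\to-D[\mathcal K'+I(M;Y)].
$$

By (a), their displacements tend to $\frac12(\langle Y_{t_f}\rangle-ct_f)$.

Now apply $V(X,t)=V'(X-ct,t)$ to the original particle. Then $\Lambda\to\Lambda_*$ and $W=W'+c\cdot(X_{t_f}-X_0-Y_{t_f})$. Equation (3) gives

$$
D\mathcal K'=D\mathcal K-\tfrac12c\cdot\langle Y_{t_f}\rangle+\tfrac14|c|^2t_f .
$$

Hence $\langle W\rangle\to\frac14|c|^2t_f-D[\mathcal K+I(M;Y)]$, as required. ∎

### F. The value of a measurement

In the setting of Theorem 1(c), a record lowers the optimal work by exactly

$$
D\,I(M;Y)\le D\,I(M;v).
$$

For one reading of $v_0$, the information on the right is the quantity computed in Ref. [1]. For an RTP propelled along one axis, such a reading is worth at most $D\ln2$, however strong the activity. The engine of Ref. [1] extracts up to $\omega^2\tau/4$ per reading, which can be far larger. Gains of that size are possible because the comparison is with a shifted harmonic trap. Relative to the best open-loop potential, information is worth at most the bath temperature per nat.

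## IV. PERIODIC ENGINE

Let $v$ be stationary. Let $m^\infty_t$ be its conditional mean given all increments of $Y$ before $t$, extending to $-\infty$. Martingale convergence and Eq. (3) give

$$
P_*:=\tfrac14\langle|m^\infty_0|^2\rangle=\lim_{t_f\to\infty}D\mathcal K/t_f .
$$

This is the feedback power of Ref. [5]. Define the power of a time-periodic open-loop potential as the lower limit of its mean extracted work per unit time.

**Corollary 3.** *For stationary $v$, the power is at most $P_*$. For $d\ge2$, its supremum is at least $P_*^\parallel$. In particular, the supremum equals $P_*$ if $d\ge2$ and the last coordinate is passive.*

*Proof.* Switching a periodic potential on and off costs a bounded amount, so the upper bound follows from Theorem 1(a).

For the lower bound, fix $\eta>0$. Theorem 1(b) gives a duration $t_f$ and a protocol extracting at least $(P_*^\parallel-\eta)t_f$. Repeat it $q$ times with independent uniform spatial translations. Relative to its translation, each repetition starts from a uniform position independent of $v$. Some fixed choice of translations therefore extracts at least $q(P_*^\parallel-\eta)t_f$.

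Append a pause of length $\sqrt q$ with $V=0$, and repeat this block periodically. Conditionally on $v$, each block starts within $O(e^{-c\sqrt q})$ of the uniform law in total variation. The work in a block is bounded by $O(q)$. As $q\to\infty$, the power is thus at least $P_*^\parallel-\eta-o(1)$. ∎

For the two examples, the classical filtering equations [21] read, per propelled component,

$$
dm=-\frac m\tau\,dt+\frac{C}{2D}\,d\mathcal N,\qquad d\mathcal N=dY-m\,dt . \tag{10}
$$

Here $\mathcal N$ is Brownian with variance $2D$ per unit time, and $C$ is the conditional variance of $v$.

For the AOUP, $\dot C=2(\omega^2-C)/\tau-C^2/(2D)$, and $\langle m^2\rangle=\omega^2-C$. For the RTP, $C=\omega^2-m^2$, and $\theta=\operatorname{artanh}(m/\omega)$ obeys

$$
d\theta=\Big[-\frac{\sinh2\theta}{2\tau}+\frac{\omega^2}{2D}\tanh\theta\Big]dt+\frac{\omega}{2D}\,d\mathcal N . \tag{11}
$$

With $\mathrm{Pe}=\omega^2\tau/D$, the stationary density of $\theta$ is proportional to $\cosh^2\theta\,e^{-\cosh(2\theta)/\mathrm{Pe}}$. For a particle in a two-dimensional box that is propelled along one axis, the suprema of the open-loop power are therefore

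$$
P_{\rm AOUP}=\frac{D}{4\tau}\big(\sqrt{1+\mathrm{Pe}}-1\big)^2,\qquad
P_{\rm RTP}=\frac{\omega^2}4\,\frac{K_1(1/\mathrm{Pe})-K_0(1/\mathrm{Pe})}{K_1(1/\mathrm{Pe})+K_0(1/\mathrm{Pe})}, \tag{12}
$$

where $K_0,K_1$ are modified Bessel functions. As $D\to0$, both tend to $\omega^2/4$, the power obtainable from continuous error-free measurement of $v$.

Unlike the harmonic-trap results of Ref. [1], these values depend on more than the covariance: $P_{\rm RTP}>P_{\rm AOUP}$. Indeed, the best linear estimate of $v$ has the same error in both models and is optimal for the AOUP. It is not optimal for the RTP, since it is unbounded whereas $|m|\le\omega$.

## V. PARTICLES WITHOUT A PASSIVE DIRECTION

**Theorem 4.** *Let $d\ge1$. Let the $d$ components of $v$ be independent stationary AOUP processes, or independent stationary RTP processes, with $\omega,\tau>0$. For every $L$ and $t_f$, the open-loop infimum of $\langle W\rangle$ is strictly greater than $-D\mathcal K$. For every $L$, the supremum of the power is strictly less than $P_*$.*

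For these models, Theorem 1(b) and Corollary 3 still allow the fraction $(d-1)/d$ of either bound to be approached.

The proof is by contradiction. Near optimality, the position must determine $m$, yet become independent of it at every fixed spatial resolution. This requires fine structure, which propulsion in all directions excludes.

### A. Consequences of near-optimality

Suppose that one of the following sequences exists:

1. protocols of fixed duration with $\langle W\rangle\to-D\mathcal K$;
2. protocols of diverging durations with $\langle W\rangle/t_f\to-P_*$.

Failure of either assertion of the theorem gives such a sequence. In case 2, we write $m$ for $m^\infty$. In both cases $dX=(m-\nabla V)dt+d\mathcal N$.

Let $\rho$ be the density of $X_t$, and let a bar denote conditional expectation given $X_t$. Given $v$, the process $X-\int v\,dt$ is a passive particle in a translated potential. For each fixed protocol, $\rho$ is therefore bounded above and away from zero, with bounded spatial derivatives and bounded first time derivative. It obeys

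$$
\partial_t\rho+\nabla\!\cdot(\rho u)=0,\qquad u=\bar m-\nabla V-D\nabla\ln\rho .
$$

Differentiate $\int\rho\,[V+D\ln(L^d\rho)]\,dX$ in time. This quantity is zero before the protocol and nonnegative after it, so

$$
\langle W\rangle\ge\int\langle u\cdot(u-m)\rangle\,dt=\int\big\langle|u-\tfrac12m|^2-\tfrac14|m|^2\big\rangle\,dt ,
$$

with $u$ evaluated at $(X_t,t)$.

Put $\mathcal J=[0,t_f)$ in case 1 and $\mathcal J=\mathbb R$ in case 2. Along the sequence,

$$
\int_J\langle|m-2u|^2\rangle\,dt\to0\qquad\text{for compact intervals }J\subset\mathcal J. \tag{13}
$$

In case 2, we obtain this by dividing the duration into windows of slowly diverging length and centering time on the best one. The law of $(v,m)$ is the same throughout the sequence.

Consider a process $F_t=\varphi(m_t,t)$, with $\varphi$ smooth and $dF=\beta\,dt+\sigma\cdot d\mathcal N$. Assume that $F,\beta,\sigma$ have locally bounded fourth moments. Itô's formula gives

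$$
\partial_t(\rho\bar F)+\nabla\!\cdot\big[\rho\,(\bar Fu+\Gamma+2D\bar\sigma-D\nabla\bar F)\big]=\rho\bar\beta, \tag{14}
$$

where $\Gamma=\overline{(F-\bar F)(m-\bar m)}$.

For $\rho\bar F$, this is a heat equation with sources in $L^2_tH^{-1}_X$. Hence $\rho\bar F\in L^2_tH^1_X$, and we may test Eq. (14) against $\bar F$. Subtracting the result from Itô's formula for $\langle F^2\rangle$ yields

$$
\frac d{dt}\langle(F-\bar F)^2\rangle
=2D\langle|\sigma-\nabla\bar F|^2\rangle+2\langle(F-\bar F)\beta\rangle-2\langle\Gamma\cdot\nabla\bar F\rangle . \tag{15}
$$

Approximate $\varphi$ in mean square by bounded uniformly continuous functions. Equation (13) then shows that $F-\bar F\to0$ in mean square, integrated over $J$. Since $m$ has moments of all orders, $m-\bar m\to0$ in fourth mean, and so $\Gamma\to0$ in mean square.

Integrate Eq. (15) against a nonnegative time cutoff and absorb the last term by Cauchy–Schwarz. It follows that $\sigma-\nabla\bar F\to0$ in mean square. In case 1 the cutoff need not vanish at $t=0$, because $F_0=\bar F_0$. Equation (14) becomes

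$$
\partial_t(\rho\bar F)+\nabla\!\cdot\big[\rho\,\overline{\tfrac12Fm+D\sigma}\big]=\rho\bar\beta+\nabla\!\cdot R,\qquad R\to0\ \text{in }L^1(J\times\mathbb T^d). \tag{16}
$$

### B. Uniformity at fixed resolution

Let $\mathcal L$ be the generator of $v$, and $\nu$ its stationary law. Take $F=\langle\chi(v_t)\mid\text{past of }Y\rangle$, with $\chi$ a plane wave in $v$. The filtering equation [21] says that $\beta$ and $Fm+2D\sigma$ are the conditional means of $\mathcal L\chi$ and $\chi v$, respectively.

By Eq. (16), every weak limit $p$ of the joint laws of $(X_t,v_t)$, viewed as measures also in $t$, solves

$$
\partial_tp+\tfrac12v\cdot\nabla p=\mathcal L^*p . \tag{17}
$$

For a nonzero wave vector $\kappa$ of the box, duality gives

$$
\int e^{i\kappa\cdot X}\chi\,dp_t=\int e^{i\kappa\cdot X}\chi_{t-s}\,dp_s,\qquad
\chi_r(w)=\Big\langle\chi(v_r)\,e^{\frac i2\kappa\cdot\int_0^rv}\Bigm|v_0=w\Big\rangle .
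$$

In both models $\chi_r$ is again a combination of plane waves, so it is an admissible test function.

In case 1, the right side vanishes at $s=0$. In case 2, it vanishes as $s\to-\infty$, because $\sup|\chi_r|\to0$. For the AOUP, this decay follows from the diverging variance of the Gaussian phase. For the RTP, each component with $\kappa_i\ne0$ contributes a matrix exponential with exponents

$$
-\frac1{2\tau}\pm\frac12\sqrt{\tau^{-2}-\kappa_i^2\omega^2},
$$

both of negative real part. Thus $p$ is uniform in $X$.

Let $F_w$ be the conditional probability (RTP) or density (AOUP) of $v_t$ at $w$, given the past of $Y$. Write $\nu(w)=\langle F_w\rangle$. We have shown that, weakly,

$$
\rho\rightharpoonup L^{-d},\qquad g_w:=\rho\bar F_w\rightharpoonup L^{-d}\nu(w). \tag{18}
$$

For the AOUP, evaluation at a fixed $w$ is justified because $F_w$ is uniformly Lipschitz in $w$.

### C. Absence of fine structure

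We upgrade the second limit in Eq. (18) to convergence in measure. The process $F_w$ is bounded and has $\sigma=F_w(w-m)/(2D)$. Define

$$
\Theta_i=2Dm_i/C\quad\text{(AOUP)},\qquad \Theta_i=2D\theta_i/\omega\quad\text{(RTP)}.
$$

By Eqs. (10) and (11), the martingale part of $\Theta$ is $\mathcal N$. This is where all $d$ directions must be propelled.

Both $F_w$ and $F_w\Theta_i$ satisfy our moment assumptions. For the RTP, the inward drift in Eq. (11) gives all exponential moments of $\theta$. The expression $\frac12Fm+D\sigma$ equals $\frac12wF_w$ for $F=F_w$, and $\frac12wF_w\Theta_i+DF_we_i$ for $F=F_w\Theta_i$.

Put $g=g_w$, $G=\rho\overline{F_w\Theta}$ and $\partial=\partial_t+\frac12w\cdot\nabla$. Equation (16) gives

$$
\partial g=S+\nabla\!\cdot R,\qquad \partial G+D\nabla g=S'+\nabla\!\cdot R'. \tag{19}
$$

Locally, $G,S,S'$ are bounded in $L^1$, while $R,R'\to0$ in $L^1$.

Pass to a subsequence on which $G,S,S'$ converge weakly as measures. Their limits are locally $L^2$ functions, by Cauchy–Schwarz and $\rho\rightharpoonup L^{-d}$. The limits satisfy Eq. (19) with $R=R'=0$.

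Subtract the limits, and multiply by a smooth cutoff supported in a small space-time ball. We obtain a system of the same form on $\mathbb R^{1+d}$, for which we keep the notation. Now $g,G,S,S'$ have a common compact support, are bounded in $L^1$, and tend weakly to zero.

For any $A>0$, Eq. (19) implies

$$
\begin{aligned}
(1-A\partial^2-\Delta)g={}&\big[g-A\partial S-D^{-1}\nabla\!\cdot S'\big]\\
&-\big[A\partial\,\nabla\!\cdot R+D^{-1}\nabla\!\cdot(\nabla\!\cdot R')\big]+D^{-1}\partial\,\nabla\!\cdot G .
\end{aligned} \tag{20}
$$

In the coordinates $(t/\sqrt A,\,X-wt/2)$, the operator on the left is one minus the full Laplacian. We use two standard facts about its inverse [22]. Its kernel and the first derivatives of that kernel are integrable. Its second derivatives are operators of weak type $(1,1)$, meaning $|\{|Tf|>\alpha\}|\le C_0\|f\|_1/\alpha$.

Apply the inverse to Eq. (20). The first bracket contributes a term tending to zero in $L^1$. Indeed, convolution with an integrable kernel takes bounded weakly null sequences with common compact support to $L^1$-null sequences. The second bracket contributes a term tending to zero in measure.

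In the last term, $\partial$ is $A^{-1/2}$ times the new time derivative. Weak-type constants are unchanged by linear changes of variables. Consequently, for every $\alpha>0$,

$$
\limsup|\{|g|>\alpha\}|\le\frac{C_1}{\alpha\sqrt A},
$$

with $C_1$ independent of $A$. Letting $A\to\infty$ proves that $g_w\to L^{-d}\nu(w)$ locally in measure.

### D. The contradiction

Take $w=(\omega,\dots,\omega)$, so that $\nu(w)=\nu(-w)$. Let $J$ be a nondegenerate compact interval in the interior of $\mathcal J$. Fatou's lemma gives

$$
\liminf\int_J\!\int\sqrt{g_wg_{-w}}\,dX\,dt\ge|J|\,\nu(w).
$$

On the other hand, $F_{\pm w}-\bar F_{\pm w}\to0$ in mean square, so the same integral tends to

$$
\int_J\big\langle\sqrt{F_wF_{-w}}\big\rangle\,dt<\int_J\tfrac12\langle F_w+F_{-w}\rangle\,dt=|J|\,\nu(w).
$$

The inequality is strict because $\ln(F_w/F_{-w})=(\omega/D)\sum_i\Theta_i$ has nonzero quadratic variation. This contradiction proves Theorem 4. ∎

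## VI. CONCLUSION

When one direction is passive, the work available to an open-loop potential is exactly the bath temperature times the relative entropy of the free trajectory. For stationary propulsion, the optimal power of position feedback can then be approached with no observer. Measurements of the self-propulsion add at most the ordinary Landauer value of their information. For AOUPs and RTPs with $n\ge1$ independent propelled components in $d$ dimensions, the open-loop bound can be approached if and only if $n<d$.

These results concern infima and suprema within the overdamped model. Our protocols become arbitrarily steep and fast, and we have not estimated their rate of convergence. We have also not determined the size of the gap in Theorem 4. The exact optimum for fully propelled particles, and the loss caused by finite spatial resolution, remain open.

## APPENDIX A: HOLDING AND MOVING A COORDINATE

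Let $b_j$ be smooth and periodic with period $L/j$, with $0\le b_j\le jD$. Choose it equal to $jD$ on a fraction $j^{-2}$ of each period, and zero outside a fraction $2j^{-2}$. Writing $[\,\cdot\,]$ for the average over a period, we have

$$
[b_j]\to0,\qquad[e^{-b_j/D}]\to1,\qquad[e^{b_j/D}]\to\infty .
$$

**Lemma 5.** *Let $dZ=[-b_j'(Z)+\beta_t]dt+\sqrt{2D}\,dB$ on $[0,h]$, with $Z_0$ uniform modulo $L/j$. Suppose that $\beta$ is adapted and $\langle\int\beta^2dt\rangle$ is bounded uniformly in $j$. Then $\sup_t|Z_t-Z_0|\to0$ in probability and $\langle|Z_h-Z_0|\rangle\to0$.*

*Proof.* Compare with the stationary law $Q_j$, modulo the period, for $\beta=0$. By Girsanov's theorem, the relative entropy of the law of $Z$ with respect to $Q_j$ is at most

$$
\frac{[b_j]}D+\frac1{4D}\Big\langle\int\beta^2dt\Big\rangle\le C_2 .
$$

The function $\Phi(z)=\int_0^ze^{b_j/D}dz'/[e^{b_j/D}]$ satisfies $|\Phi(z)-z|\le L/j$. Under $Q_j$, $\Phi(Z)$ is a martingale whose increment over $[0,h]$ has variance

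$$
\frac{2Dh}{[e^{b_j/D}]\,[e^{-b_j/D}]}\to0 .
$$

This is the Lifson–Jackson formula [23]. Doob's inequality gives the first assertion under $Q_j$. It transfers to the actual law because Eq. (5) bounds the probability of an event $E$ by $(C_2+\ln2)/\ln[1/Q_j(E)]$.

Next, subtract the forward and time-reversed Langevin equations under the reversible law $Q_j$, as in Ref. [24]. The drift integrals cancel. Thus $Z_h-Z_0$ is half the difference of two centered Gaussians of variance $2Dh$. By convexity,

$$
E_{Q_j}\exp\!\big[(Z_h-Z_0)^2/(8Dh)\big]\le\sqrt2 .
$$

Equation (5) now bounds $\langle(Z_h-Z_0)^2\rangle$ uniformly in $j$. Uniform integrability gives the second assertion. ∎

A *stage* transforms an input position into an output position during a time interval and assigns a mean work. Inputs are random positions that, jointly with $(v,M)$, are independent of later increments of $B$. Call a stage *realizable* if, for every input, there are protocols on that interval whose outputs converge in probability to its output and whose mean works have upper limit at most its work.

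Limits of realizable stages, in the same sense, are realizable by a diagonal argument. So are concatenations. To see this, first choose an accurate protocol for the later stage, using its exact input. By Gronwall's inequality, its output and its bounded work are Lipschitz functions of that input. Then choose a sufficiently accurate protocol for the earlier stage. Conditioning on a finite-valued $M$ gives the same conclusion when the later stage depends on $M$.

**Lemma 6.** *The following stages are realizable.*

(i) *Hold any chosen coordinates fixed, while the others obey Eq. (2) for a given protocol $V$. The work is that of $V$ along the resulting path.*

(ii) *In time $h$, perform the shear $X_i\mapsto X_i+f$, where $f$ is a smooth real function of the other coordinates, which stay fixed. The mean work is $h^{-1}\langle f^2-f\int v_i\,dt\rangle$.*

*Proof.* For (i), add $b_j(X_i-\alpha_i)$ to $V$ for each chosen coordinate, with independent uniform offsets $\alpha_i$. Inserting each barrier array costs $[b_j]\to0$ on average, and removing it costs at most zero. Lemma 5, with $\beta=v_i-\partial_iV$, shows that the chosen coordinates become constant. The others converge by Gronwall's inequality, and the work of $V$ converges boundedly. The errors in position and insertion cost are nonnegative and have vanishing average over the offsets, so deterministic offsets can be chosen.

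For (ii), hold the other coordinates by (i). Apply $b_j(Z)$ with $Z=X_i-\alpha-ft/h$, measuring time from the start of the stage. Lemma 5 applies with $\beta=v_i-f/h$. Apart from insertion and removal, the work is

$$
-\frac fh\int_0^hb_j'(Z)\,dt=\frac fh\Big(Z_h-Z_0+f-\int_0^hv_i\,dt-\sqrt{2D}\,B_{i,h}\Big).
$$

The Brownian term has mean zero, and $\langle|Z_h-Z_0|\rangle\to0$. Choose $\alpha$ as before. ∎

In particular, a shear of fixed duration costs arbitrarily little when $\sup|f|$ is small, however rapidly $f$ varies.

## APPENDIX B: PROOF OF PROPOSITION 2

Conditionally on $(v,M)$, each move acts on densities of $(x,z)$ as an $L^1$ contraction. Its mean work is the integral of a bounded function against its input and output densities. By telescoping and dominated convergence, it suffices to approximate each move by realizable stages whose operators converge strongly and whose works converge.

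Give each instantaneous move a short time slot $h$. Take this slot from the beginning of the following run, or from $[t',t_f]$ for the final moves. As $h\to0$, the shortened runs converge strongly to the original ones. Indeed, by Girsanov's theorem and Pinsker's inequality, a run over a vanishing time is close in total variation to free diffusion, which tends strongly to the identity. From now on, $h$ is fixed.

*Runs.* Mollify $U$ in $z$. The mollified functions converge boundedly, in $C^1$ with respect to $x$, for almost every $z$. Girsanov's theorem and Pinsker's inequality give strong convergence of the run operators, and the works converge too. For smooth $U$, apply Lemma 6(i), holding $y$ fixed and using the potential $U(x,y/\epsilon)$.

*Relaxations.* Mollify $U$ in the same way. The Gibbs densities converge in $L^1$. Hold $x$ fixed and apply $U(x,y/\epsilon)$ during the slot.

Consider the last $\epsilon^2T$ units of time. Setting $v_d=0$ there changes the path law by a relative entropy at most $(4D)^{-1}\int v_d^2dt$ over that interval. This tends to zero with $\epsilon$. Without $v_d$, the variable $z$ diffuses on the unit circle in the potential $U(x,\cdot)$ for a rescaled time $T$. As $T\to\infty$, its law tends to the Gibbs law in total variation, uniformly in $x$ and in its starting point. Thus the stage converges to Relax$(U)$ as $\epsilon\to0$, and so does its work.

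*Permutations.* For measure-preserving bijections, convergence in measure implies strong convergence of the operators on $L^1$. Halmos' weak approximation theorem [25] states that permutations of dyadic arcs are dense, for convergence in measure, among measure-preserving bijections of the circle.

For each $x$, choose the first sufficiently accurate such permutation in a fixed enumeration. Retain finitely many choices, and approximate their domains in $x$ by unions of grid cubes. We may therefore assume that, on each cube of a finite grid, $\Pi_x$ permutes $\ell$ equal arcs by translations.

Let $L/\eta$ be an even integer. Label a point by $(s,i)$, where $s=\lfloor x_1/\eta\rfloor\bmod2$ and $i\in\{0,\dots,\ell-1\}$ is the arc containing $z$. Choose arcs $i_0,i_1$, separately for each cube, and define two shears:

- $\Sigma$ replaces $z$ by $z-i_s/\ell$;
- $T_\eta$ replaces $x_1$ by $x_1+\eta$ if $z$ lies in arc $0$.

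Unless the point changes cube, $\Sigma^{-1}T_\eta\Sigma$ exchanges the labels $(0,i_0)$ and $(1,i_1)$ and fixes all other labels. It preserves the position within the arc and moves $x$ by at most $\eta$.

These transpositions are the edges of a connected bipartite graph, so they generate all permutations of the labels. The required permutation $(s,i)\mapsto(s,\Pi_xi)$ is even. After padding with repeated transpositions, it is a product of the same number $q$ of them on every cube, with $q$ independent of $\eta$.

The resulting product of $3q$ shears maps $z$ to $\Pi_x(z)$ outside a set of measure $O(q\eta)$. It moves $x$ by at most $q\eta$. It therefore converges in measure to the desired map as $\eta\to0$.

Approximate the shear functions in measure by smooth functions with the same bounds. Perform each shear in time $h/(3q)$, using Lemma 6(ii). Its physical displacement is at most $\eta$ for $T_\eta$, and at most $\epsilon$ for $\Sigma^{\pm1}$. The total work tends to zero as $\eta,\epsilon\to0$.

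The choices are made in the following order: the slots $h$; the mollified potentials and arc permutations; the width $\eta$; the smooth shear functions; and finally a common $\epsilon$. Appendix A then turns the finite concatenation of stages into protocols. ∎
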